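# A Cube-Root Error Bound for Gaussian Quadratic Constraints, up to as Many Constraints as Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation methods for nonconvex quadratically constrained programs may stop at a slightly infeasible point. We study the repair of such points for $P\le n$ equality or inequality constraints in $n$ variables, with independent Gaussian coefficients and no bounds on the variables. For fixed right-hand sides, with probability exponentially close to one, *every* point of the unit ball with small violation $\epsilon$ lies within $C(\epsilon^{1/3}+n^{-c})$ of an exactly feasible point. The constants are absolute, and the statement fails for $P=n+1$. If $P\le n-C\sqrt{n\log n}$, the additive term disappears, the bound holds for all right-hand sides at once, and the repair takes polynomially many arithmetic operations. In this second result the exponent $1/3$ cannot be improved. For larger $P\le n$ we prove existence of the repaired point only.

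**Key words:** Quadratic constraints, error bound, feasibility repair, random instances, global optimization.

## 1. Introduction

Global methods for quadratically constrained programs work with outer approximations of the feasible set. When they are stopped, they may return a point that has a good objective value but violates the constraints slightly. Al-Khayyal, Larsen and Van Voorhis [3] developed such a method and tested it on randomly generated problems. They closed by asking how its output can be turned into a feasible, nearly optimal point.

In general this cannot be done by a small move. The system $x_{i+1}=x_i^2$ $(i<n)$, $x_n^2=0$ has only the zero solution, yet it has a point with $x_1=1/2$ and violation $2^{-2^n}$. Luo and Sturm [9] prove error bounds for special quadratic systems. Bienstock *et al.* [6] study the gap between near and exact feasibility, and Kirst *et al.* [8] obtain valid upper bounds under constraint qualifications. Abdalla *et al.* [1] correct infeasible points of linear programs with restricted isometry matrices.

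For random polynomial equations, attention has centered on the existence and computation of some solution. Wschebor [13] and Subag [11] show that square Gaussian systems have real solutions with high probability. Montanari and Subag [10] find one in polynomial time, by Hessian descent, when the variables outnumber the equations by $C\sqrt{n\log n}$. The question in [3] needs more. The point to be repaired is chosen by an algorithm that has seen all the data, so there must be a solution near every nearly feasible point.

In this paper we consider the program

$$
\begin{array}{lll}
\min & f_0(x)\\
\text{s.t.} & f_p(x)\le b_p & p\in I\\
& f_p(x)=b_p & p\in\{1,\dots,P\}\setminus I
\end{array}
\tag{GP}
$$

where $x\in\mathbb R^n$ and $f_p(x)=\frac12x^TQ^px+c^p\cdot x$. The matrices $Q^p$ are symmetric and all coefficients are independent. The diagonal entries of $Q^p$ are $N(0,2/n)$. Its entries above the diagonal and the entries of $c^p$ are $N(0,1/n)$. The *violation* of $x$ is the Euclidean norm of its vector of constraint violations. In this scaling, $f=(f_1,\dots,f_P)$ has a bounded Lipschitz constant on the unit ball.

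We prove two results. Each holds with probability at least $1-e^{-10n}$, simultaneously for all $|x|\le1$ whose violation $\epsilon$ is below an absolute constant.

- If $P\le n-C\sqrt{n\log n}$, then for all $b$ there is a feasible point within $C\epsilon^{1/3}$ of $x$. It can be computed to any accuracy in polynomial time (Theorem 1).
- If $P\le n$ and $b,I$ are fixed in advance, there is a feasible point within $C(\epsilon^{1/3}+n^{-c})$ of $x$ (Theorem 2).

When $f_0$ is Lipschitz, the repair changes the objective by at most its Lipschitz constant times the distance moved.

Theorem 2 is the main result. It includes square systems of equations, whose solutions are isolated. The proof of Theorem 1 adapts the uniform Hessian estimate of [10], and the classical idea that negative curvature makes a map open [2], to control the distance travelled. That argument stops about $\sqrt n$ equations short. To impose the remaining equations, we show that a sufficiently spread set contains near-solutions of additional Gaussian equations, with failure probability small enough to cover all starting points.

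Section 2 gives the curvature estimate and Section 3 the repair algorithm. The example in Section 4 shows that the cube root is needed. Section 5 treats Gaussian equations on spread sets, and Section 6 proves the main result.

Throughout, $n$ is large and $c,C$ are positive absolute constants that may change from line to line. We write $\Pi_U$ for the orthogonal projection on $U$, $J(x)$ for the Jacobian of $f$, and $Q(u,v)=(u^TQ^pv)_p$. All choices are made by fixed measurable rules.

## 2. Directions of Negative Curvature

We use two facts about Gaussian matrices.

- The $j$-th smallest singular value of an $n\times n$ matrix with independent $N(0,1/n)$ entries lies in $[cj/n,Cj/n]$ with probability at least $1-Ce^{-cj^2}$, for $j\le n/2$ (Szarek [12]).
- A $d\times d$ principal submatrix of $Q^p$ has at least $0.4d$ eigenvalues below $-c\sqrt{d/n}$ with probability at least $1-Ce^{-cd^2}$. This follows from the large deviation principle for the semicircle law [5].

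Put $d_*=\lceil C_0\sqrt{n\log n}\rceil$, with $C_0$ a large constant.

**LEMMA 1.** *With probability at least $1-e^{-11n}$, the following hold for every $P\le n$, for the first $P$ of $n$ Gaussian constraints, and for every $|x|\le3$. Let $k=n-P$.*

*(a) $\|J(x)\|\le C_1$, and $|Q(u,v)|\le C_1|u||v|$ for all $u,v$.*

*(b) If $k\ge\sqrt n$, fewer than $r=\lceil20n/k\rceil$ of the $P$ singular values of $J(x)$ are at most $n^{-3}$.*

*(c) For each unit $\lambda\in\mathbb R^P$ and each integer $d\in[d_*,n/2]$, there is a subspace of dimension at least $d/5$ on which*

$$\lambda\cdot Q(v,v)\le-c_1\sqrt{d/n}\,|v|^2,\qquad |J(x)v|\le C_1(d/n)|v|.$$

*If $d\le k$, the subspace can be taken inside $\ker J(x)$.*

*Proof.* Part (a) follows from a net of fixed mesh and the Gaussian tail. For the other parts take nets of mesh $n^{-10}$ for $x$ and $\lambda$, each with at most $n^{11n}$ points. At a fixed $x$, the matrix $J(x)$ is a matrix with independent $N(0,1/n)$ entries, multiplied on the right by a fixed matrix with singular values in $[1,5]$. It is independent of the restriction of $Q$ to $x^\perp$.

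(b) Suppose $r$ singular values are at most $2n^{-3}$. In the $P\times r$ matrix of their left singular vectors, choose $r$ rows with largest absolute determinant. By Cramer's rule, each of the corresponding rows of $J(x)$ is within $2n^{-5/2}$ of the span of the other $P-r$ rows. This span has codimension at least $k$. The probability is therefore at most $n^r(4n^{-2})^{rk}\le n^{-20n}$. Sum over the net and use (a).

(c) At a net point, take a $d$-dimensional subspace of the kernel if $d\le k$. Otherwise take one on which $|Jv|\le C(d/n)|v|$, which exists by [12]. Intersect it with $x^\perp$. On the intersection, $\lambda\cdot Q$ is an independent symmetric Gaussian matrix. We obtain the two inequalities on a subspace of dimension $d/3$, except with probability $Ce^{-cd^2}$. For large $C_0$ this can be summed over the nets, and by (a) the inequalities pass to all $x,\lambda$.

If $d\le k$, this gives $|J(x)v|\le Cn^{-10}|v|$. Restrict to vectors orthogonal to the at most $r\le d/10$ right singular vectors counted in (b). Projection on $\ker J(x)$ then moves unit vectors by at most $Cn^{-7}$, and so preserves the first inequality with a smaller constant. q.e.d.

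We call a system of $P$ constraints *typical* if it satisfies (a)–(c). This property involves only those $P$ constraints.

## 3. A Repair Algorithm

The algorithm receives a point $x$, a target $y\in\mathbb R^P$, an integer $d_0\in[d_*,n/2]$, and a subspace $H$ of allowed directions with codimension at most $d_0/10$. Let $c_2$ be a small constant.

1. Put $\epsilon:=|f(x)-y|$. If $\epsilon=0$, STOP.
2. Put $d:=\lfloor c_2\epsilon^{2/3}n\rfloor$. If $d<d_0$ and $d_0>n-P$, STOP. Otherwise put $d:=\max\{d,d_0\}$, $\tau:=c_1\epsilon\sqrt{d/n}/8$ and $u:=x$.
3. If $|f(u)-y|\le\epsilon/2$, put $x:=u$, $\epsilon:=\epsilon/2$, and go to Step 2.
4. Find a unit $v\in H$ with
$$q(v):=|J(u)v|^2+(f(u)-y)\cdot Q(v,v)+\tau\le-\tau.$$
Replace $u$ by whichever of $u\pm(\sqrt\tau/C_1)v$ has the smaller value of $\Psi(u)=|f(u)-y|^2+\tau|u-x|^2$. Go to Step 3.

**LEMMA 2.** *There is an absolute $\epsilon_0>0$ such that the following holds. Let the system be typical, $|x|\le2$, and $\epsilon=|f(x)-y|\le\epsilon_0$. Then the algorithm stops at or converges to a point $x'\in x+H$ with*

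$$|x'-x|\le C\min\{\epsilon^{1/3},\ \epsilon^{1/2}(n/d_0)^{1/4}\},\qquad |f(x')-y|\le C(d_0/n)^{3/2}.$$

*If $d_0\le n-P$, then $f(x')=y$. Each halving of $\epsilon$ executes Step 4 at most $C\sqrt n$ times.*

*Proof.* In Step 4 we have $|f(u)-y|>\epsilon/2$. Apply Lemma 1(c) with $\lambda$ the direction of $f(u)-y$. The subspace obtained meets $H$ in some unit vector $v$, for which $(f(u)-y)\cdot Q(v,v)\le-4\tau$. Also $|J(u)v|^2\le\tau$, because either $J(u)v=0$ or $d/n\le c_2\epsilon^{2/3}$. Hence $q(v)\le-2\tau$, and Step 4 can be carried out.

For any unit $v$,

$$\tfrac12\big(\Psi(u+tv)+\Psi(u-tv)\big)=\Psi(u)+t^2q(v)+\tfrac14t^4|Q(v,v)|^2.$$

Thus Step 4 lowers $\Psi$ by at least $c\tau^2$. Since $\Psi(x)\le\epsilon^2$, a halving takes at most $Cn/d\le C\sqrt n$ steps. It moves the point by at most

$$\epsilon/\sqrt\tau=C\epsilon^{1/2}(n/d)^{1/4}\le C\min\{\epsilon^{1/3},\epsilon^{1/2}(n/d_0)^{1/4}\}.$$

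These bounds decrease geometrically. For small $\epsilon_0$ their sum is at most $1/4$, so all iterates stay where Lemma 1 applies. Finally, the algorithm stops in Step 2 only if $d_0>n-P$ and $\epsilon\le C(d_0/n)^{3/2}$. q.e.d.

**THEOREM 1.** *Let $P\le n-d_*$. With probability at least $1-e^{-10n}$, for all $b$ and $I$, every $|x|\le1$ with violation $\epsilon\le\epsilon_0$ is within*

$$C\min\{\epsilon^{1/3},\ \epsilon^{1/2}(1-P/n)^{-1/4}\}$$

*of a feasible point of GP. That point can be computed to accuracy $\delta\le1/2$ with $O(n^{7/2}\log(1/\delta))$ real arithmetic operations, comparisons and square roots.*

*Proof.* Apply Lemma 2 with $H=\mathbb R^n$ and $d_0=\min\{n-P,\lfloor n/2\rfloor\}$. Take $y_p=\min\{b_p,f_p(x)\}$ for $p\in I$, and $y_p=b_p$ otherwise. Step 4 costs $O(n^3)$ operations, by symmetric Gaussian elimination. After $O(\log(1/\delta))$ halvings the remaining distance is at most $\delta$. q.e.d.

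## 4. An Example

One might expect the exponent $1/2$ for quadratic constraints. We show that the exponent $1/3$ in Theorem 1 cannot be increased.

Let $n-n^{3/4}\le P\le n$ and let all constraints be equations. Fix $\eta\in[n^{-1/4},1]$ and put $\ell=\log n$ and $\epsilon=\eta^{3/2}/\ell$. Let $A=J(0)$, let $\lambda_0$ be a left singular vector for its least singular value, and take $b=\epsilon\lambda_0$. The origin has violation $\epsilon$. We claim that, with probability tending to one, every feasible $v$ satisfies

$$|v|>\sqrt\eta/\ell^2\ge\epsilon^{1/3}/\ell^2.$$

For $\tau\in[\eta,1]$ define $\|v\|_\tau^2=v^T((A^TA)^{1/2}+\tau)v$. Define $\|\lambda\|_\tau$ in the same way from $AA^T$. By [12] and interlacing, $|A^T\lambda_0|\le C\eta$, and the inverses of both weight matrices have trace at most $Cn\ell$. The unit balls of these norms thus have radius at most $\tau^{-1/2}$ and Gaussian width at most $C\sqrt{n\ell}$. The Sudakov–Fernique inequality and Gaussian concentration, applied at dyadic $\tau$, give

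$$|\lambda\cdot Q(v,v)|\le C\sqrt\ell\,\tau^{-1}\|\lambda\|_\tau\|v\|_\tau^2\quad\text{for all }\lambda,v,\tau.\tag{1}$$

Suppose $Av+\frac12Q(v,v)=\epsilon\lambda_0$ and $|v|\le\sqrt\eta/\ell^2$. In singular coordinates we see that $\|v\|_\tau^2\le2\tau|v|^2+2\|Av\|_{\tau,*}^2$, where $*$ denotes the dual norm. By (1), $Y(\tau)=\|v\|_\tau/\tau$ satisfies $Y\le C(1/\ell+\sqrt\ell\,Y^2)$. Since $Y$ is continuous and $Y(1)\le C/\ell^2$, we get $Y(\eta)\le C/\ell$. Using (1) again,

$$\epsilon=\lambda_0\cdot Av+\tfrac12\lambda_0\cdot Q(v,v)\le C\eta^{3/2}\ell^{-3/2}<\epsilon,$$

which is a contradiction.

## 5. Gaussian Equations on a Spread Set

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-cn^{1.001})$. We may intersect $n^{Cn}$ such events. The numerical exponents below have not been optimized. Put

$$\theta=n^{-1/2000},\qquad \Lambda_0=20n^{-0.556}.$$

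For vectors $\chi_x$ and a probability measure $\nu$ on the labels $x$, write $\Sigma_\nu(\chi)=\mathbb E_\nu\chi_x\chi_x^T$.

If $g$ is standard Gaussian and $\Sigma\succeq0$ has trace at most $T$ and norm at most $\Lambda$, then $\mathbb E\exp(g^T\Sigma g/4\Lambda)\le e^{T/2\Lambda}$. Hence, for independent $g_1,\dots,g_j$ and such matrices $\Sigma_i$, each chosen before $g_i$ is seen,

$$\sum_{i\le j}g_i^T\Sigma_ig_i\le2jT+4\Lambda n^{1.001}\quad\text{w.o.p.}\tag{2}$$

**LEMMA 3.** *Suppose $|\chi_x|\ge s$ and $\|\Sigma_\nu(\chi)\|\le\Lambda$. Let $I_x\subseteq[-2|\chi_x|,2|\chi_x|]$ be intervals of length at least $p|\chi_x|$. For standard Gaussian $g$, we have $\nu\{x:g\cdot\chi_x\in I_x\}\ge cp$, except with probability $C\exp(-cps^2/\Lambda)$.*

*Proof.* Draw $m=\lfloor s^2/40\Lambda\rfloor$ independent samples from $\nu$, and reveal the values $g\cdot\chi_x$ in turn. Let $\Pi$ project on the span of the earlier samples. Except with probability $e^{-m/2}$, we have $|\Pi g|^2\le4m$ throughout. For the next sample we then have

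$$\mathbb E_\nu|\Pi\chi_x|^2\le m\Lambda,\qquad \mathbb E_\nu(\Pi g\cdot\chi_x)^2\le4m\Lambda.$$

With probability at least $1/2$, both squares are at most $s^2/4$. In that case $g\cdot\chi_x$ is conditionally Gaussian, with mean at most $|\chi_x|/2$ in absolute value and standard deviation in $[|\chi_x|/2,|\chi_x|]$.

So each sample hits its interval with conditional probability at least $4c'p$, for an absolute $c'>0$. There are at least $2c'pm$ hits, except with probability $Ce^{-cpm}$. On the other hand, if the measure in the statement is below $c'p$, then given $g$ there are fewer hits with probability at least $1/2$. q.e.d.

Lemma 3 needs a small norm $\Lambda$. In the next lemma we remove the large eigenvalues by revealing $g$ on their eigenspace, and then undo the resulting shift in small steps. Exposing randomness in portions against a spread measure is an idea used in the spread lemma of Alweiss *et al.* [4].

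**LEMMA 4.** *Let $\psi_x$ lie in the unit ball of a space of dimension at most $n^2$. Suppose $\|\Sigma_\nu(\psi)\|\le\Lambda_0$ and*

$$\nu\{\operatorname{dist}(\psi_x,U)<\theta\}\le\exp(-n^{0.9})\quad\text{whenever }\dim U\le n^{1.99}.\tag{3}$$

*Let $|\beta(x)|\le3\log n$ and $\exp(-n^{0.48})\le w\le1$. For standard Gaussian $g$ put $B^2=g^T\Sigma_\nu(\psi)g$. Then w.o.p.*

$$\nu\{|\beta(x)+g\cdot\psi_x|\le w\}\ge w^{1.01}\exp\big(-n^{0.002}(1+B^2)\big).$$

*Proof.* Put $\lambda=n^{-1.5}$ and $\omega=n^{-0.1}$. Let $U_1$ be spanned by the eigenvectors of $\Sigma_\nu(\psi)$ with eigenvalues above $\lambda$, and reveal $\Pi_{U_1}g$. Put $B_1^2=\mathbb E_\nu(g\cdot\Pi_{U_1}\psi_x)^2\le B^2$. Restrict $\nu$ to the set where $|g\cdot\Pi_{U_1}\psi_x|\le2B_1$, which has measure at least $3/4$. Restricted measures are always normalized. Let

$$N=\lceil8(2B_1+3\log n)^2/\theta^2\rceil.$$

By (2) we may assume $N\le n^{0.447}$.

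On $U_1^\perp$ write $g=\sum_{t\ge1}\sigma_tg_t$, with independent standard $g_t$. Take $\sigma_t^2=1/(2N)$ for $t\le N$, then $\sigma_{N+1}^2=(1-\omega^2)/2$, and $\sigma_{t+1}=\omega\sigma_t$ afterwards. Let $\tau_t^2=\sum_{i\ge t}\sigma_i^2$.

Before step $t$ we have a restricted measure $\nu_t$ and a subspace $U_t$. We have revealed $g_1,\dots,g_{t-1}$, and the projections on $U_t$ of all later $g_i$. Let $y_t(x)$ be the conditional expectation of $\beta(x)+g\cdot\psi_x$.

In step $t$, form $U_{t+1}$ by adding to $U_t$ the eigenvectors of $\Sigma_{\nu_t}(\Pi_{U_t^\perp}\psi)$ with eigenvalues above $\lambda$. There are at most $1/\lambda$ of them. Reveal the rest of $g_t$, and all later $g_i$ on $U_{t+1}$. Then $y_{t+1}(x)-y_t(x)$ is the inner product of a fresh standard Gaussian vector with

$$\chi_x=\big(\sigma_t\Pi_{U_t^\perp}\psi_x,\ \tau_{t+1}\Pi_{U_{t+1}\cap U_t^\perp}\psi_x\big).$$

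Discard the points with $\operatorname{dist}(\psi_x,U_t)<\theta$, so that $\theta\sigma_t\le|\chi_x|\le\tau_t$. If the previous restriction kept a fraction $\pi$ of the mass, then $\|\Sigma_{\nu_t}(\chi)\|\le C\tau_t^2\lambda/\pi$. We obtain $\nu_{t+1}$ by restricting to the points whose increment lies in an interval $I_x$, chosen as follows.

For $t\le N$, put $a_x=\min\{|\chi_x|,\theta/2\}$. Let $I_x=\pm[a_x/2,a_x]$, with the sign opposite to that of $y_t(x)$. Lemma 3 applies with $p=\theta/4$. It keeps a fraction $c\theta$, and its exponent is at least $c\theta^4/(N\lambda)\ge n^{1.05}$. On the points kept,

$$|y_{t+1}|\le\max\{|y_t|-\theta\sigma_t/2,\ \theta/2\}.$$

By the choice of $N$, we reach $|y_{N+1}|\le\theta/2\le\theta\sigma_{N+1}$.

For $t>N$, we maintain $|y_t|\le\theta\sigma_t$ by taking $I_x=-y_t(x)+[-\theta\sigma_{t+1},\theta\sigma_{t+1}]$. Now $\tau_t\le2\sigma_t$, so Lemma 3 applies with $p=\theta\omega$. It keeps a fraction $c\theta\omega\ge\omega^{1.01}$, and its exponent is at least $c\theta^4\omega^2/\lambda\ge n^{1.2}$.

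Stop at the first $T$ with $\sigma_T\le w/n^2$. The unrevealed part of $g$ has norm at most $4n\sigma_T$ w.o.p. All surviving points then satisfy $|\beta(x)+g\cdot\psi_x|\le w$. Their measure is at least $(c\theta)^Nn^{-C}w^{1.01}$, which gives the stated bound.

There are at most $2n^{0.48}$ steps, so $\dim U_t\le n^{1.99}$. The surviving mass is always at least $\exp(-n^{1/2})$. Hence by (3) the discarded points form a negligible fraction at every step. q.e.d.

The exponent $1.01$ is close enough to $1$ for near-solutions to outweigh the badly conditioned ones, which we now bound. Let $\phi(x)=(\sqrt2x,\ xx^T)$, with the Frobenius inner product on symmetric matrices. Then $\sqrt{2n}f_p(x)=G_p\cdot\phi(x)$, where $G_p=(\sqrt n\,c^p,\sqrt{n/2}\,Q^p)$ is standard Gaussian.

**LEMMA 5.** *Let $\nu$ be a probability measure on $\{|x|\le3\}$ such that*

$$\nu\{\operatorname{dist}(x,V)\le1/n\}\le\exp(-n^{0.9})\quad\text{whenever }\dim V\le n^{0.999}.\tag{4}$$

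*Let subspaces $T_x\subseteq\mathbb R^n$ of dimension $j+k$ be given, with $k\ge0$. Let $h_p=h_p^0+n^{-3}G_p\cdot\phi$ for $p\le j$, where $h^0$ is fixed and smooth and the $G_p$ are independent standard Gaussian vectors. Call $x$ degenerate if $\|h(x)\|_\infty\le w$ and $\sigma_{\min}(Dh(x)|_{T_x})\le\zeta$. Then w.o.p. the degenerate points have measure at most*

$$\exp(-n^{0.8})+\exp(n^{0.003})\,q,\qquad q=(n^Cw)^j(n^C\zeta)^{(k+1)/2}.$$

*Proof.* Let $m=\lfloor n^{0.999}\rfloor$. Call $x_1,\dots,x_m$ *separated* if each is farther than $1/n$ from the span of the others. We first show that the points of a separated tuple are all degenerate with probability at most $q^m$.

Complete the tuple to a basis by an orthonormal basis of its orthogonal complement. The coordinates $\xi_1,\dots,\xi_n$ in this basis are linear forms of norm at most $n$. For $i\le m$ consider the polynomials

$$\xi_i^2,\qquad \xi_i(\xi_1+\dots+\xi_m-1),\qquad \xi_i\xi_l\quad(i<l\le n).$$

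They have no constant terms, and their coefficients in $x$ are at most $n^C$. We can therefore write $h_p$ as a combination of them with independent $N(0,n^{-C})$ coefficients, plus an independent remainder. Condition on the remainder.

The value $h(x_i)$ depends only on the coefficients of $\xi_i^2$. So the $m$ conditions on the values hold with probability at most $(n^Cw)^{jm}$. Condition on these coefficients too.

Each remaining coefficient affects the derivative at no more than two of the points. The gradients that occur at $x_i$ are, in the coordinates $\xi$, the vectors $e_l$ $(l\ne i)$ and $e_1+\dots+e_m$. They form a basis whose least singular value is at least $n^{-C}$, also in the original coordinates. Hence $Dh(x_i)|_{T_{x_i}}$ has independent Gaussian rows with covariance at least $n^{-C}$ times the identity.

If its least singular value is at most $\zeta$, some row is within $\sqrt j\,\zeta$ of the span of the others. That span has codimension at least $k+1$, so this has probability at most $(n^C\zeta)^{k+1}$. Finner's inequality [7] states that $\Pr(\bigcap E_i)\le\prod\Pr(E_i)^{1/2}$ when the events depend on independent variables, each used by at most two events. This proves the bound $q^m$.

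Let $a$ be the measure of the degenerate set. If $a\ge\exp(-n^{0.8})$, then by (4) the separated degenerate tuples have $\nu^{\otimes m}$-measure at least $a^m/2$. The expectation of that measure is at most $q^m$, and Markov's inequality completes the proof. q.e.d.

## 6. Repair up to $P=n$

We will solve all but $k$ of the equations by Lemma 2, where

$$k+1=8^R,\qquad n^{0.7}\le8^R<8n^{0.7}.$$

Let $f'$ denote the first $n-k$ constraints. In the next two lemmas, $J$ and $Q$ refer to $f'$. These lemmas are deterministic. They produce a spread measure on well-conditioned solutions of $f'=y'$.

**LEMMA 6.** *Let $f'$ be typical and $|x|\le1.9$. There is $x'$ with $f'(x')=f'(x)$, $|x'-x|\le n^{-18}$ and $\sigma_{\min}(J(x'))\ge n^{-23}$.*

*Proof.* Let $T=\ker J(x)$. Let $Z$ be spanned by the left singular vectors of $J(x)$ for its $r=\lceil20n/k\rceil$ least singular values. Write $Q_\lambda=\sum_p\lambda_pQ^p$.

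For each unit $\lambda\in Z$, Lemma 1(c) gives $k/5$ eigenvalues of $Q_\lambda|_T$ below $-1/n$. A standard Gaussian $u\in T$ therefore has $|\Pi_TQ_\lambda u|\ge1/n$, except with probability $e^{-ck}$. Since $r\log n=o(k)$, a net in $Z$ yields a unit $u\in T$ with $|\Pi_TQ_\lambda u|\ge n^{-2}|\lambda|$ for all $\lambda\in Z$. Put

$$V=\{\Pi_TQ_\lambda u:\lambda\in Z\},\qquad H=\{e:\lambda\cdot Q(e,v)=0\text{ for all }\lambda\in Z,\ v\in V\}.$$

The codimension of $H$ is at most $r^2\le k/10$.

Let $\delta=n^{-20}$. Moving to $x+\delta u$ changes $f'$ by at most $C\delta^2$. Lemma 2, with $d_0=k$, restores its value at a point $x'=x+\delta u+e$, where $e\in H$ and $|e|\le n\delta$.

Consider a unit vector $\lambda+\lambda'$ with $\lambda\in Z$ and $\lambda'\perp Z$. If $|\lambda'|\ge n^{-10}$, Lemma 1(b) gives $|(\lambda+\lambda')^TJ(x')|\ge n^{-13}-Cn\delta$. Otherwise let $v\in V$ be the direction of $\Pi_TQ_\lambda u$. Then

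$$(\lambda+\lambda')^TJ(x')v=\delta|\Pi_TQ_\lambda u|+\lambda'\cdot Q(\delta u+e,v)\ge\delta(n^{-2}/2-Cn^{-9}).$$

Both bounds exceed $n^{-23}$. q.e.d.

**LEMMA 7.** *Let $f'$ be typical, $|z|\le1.5$ and $|f'(z)-y'|\le n^{-2/3}$. There is a probability measure $\mu$ on points $x=z+v$, depending only on $f',y',z$, such that*

*(a) $f'(x)=y'$, $\sigma_{\min}(J(x))\ge n^{-23}$ and $|v|\le Cn^{-1/15000}$;*

*(b) $\|\Sigma_\mu(v)\|\le Cn^{-0.35}$;*

*(c) $\mu\{\operatorname{dist}(vv^T,U)\le2\theta\}\le\exp(-n^{0.999})$ for every space $U$ of symmetric matrices with $\dim U\le n^{1.999}$.*

*Proof.* Put $\rho=n^{-1/5000}$, $K=\lfloor c_3\rho^2n\rfloor$ with $c_3$ small, and $m=\lfloor k/10\rfloor$. Let $H$ have codimension at most $m$. Choose $L\subseteq H$ of dimension $K$, and draw $u$ uniformly from the sphere of radius $\rho$ in $L$. The point $z+u$ has residual at most $C\rho$.

Apply Lemma 2 with the subspace $H\cap L^\perp$ and $d_0=20K$. This moves the point by at most $C\rho^{1/3}$ and leaves a residual of at most $C(K/n)^{3/2}$. Apply it again with $H$ and $d_0=k$. This moves the point by at most $C\sqrt{K/n}\le\rho/50$, and reaches an exact solution $z+v$. We have $v\in H$ and $|\Pi_Lv-u|\le\rho/50$.

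Given $U$, let $U'=\Pi_LU\Pi_L$. The fourth moments of the sphere give

$$\mathbb E|\Pi_{U'}(uu^T)|^2\le\rho^4(2\dim U+K)/K^2=o(\rho^4).$$

By concentration on the sphere, $|\Pi_{U'}(uu^T)|\le\rho^2/2$ except with probability $e^{-cK}$. In that case

$$\operatorname{dist}(vv^T,U)\ge\operatorname{dist}(uu^T,U')-\rho^2/20\ge\rho^2/2\ge3\theta.$$

Perform this construction $m$ times. Let $S_i$ be the sum of the first $i$ matrices $\mathbb E\,vv^T$. For the next measure, take $H$ orthogonal to the top $m$ eigenvectors of $S_i$. As $\operatorname{tr}S_i\le m$, the remaining eigenvalues are at most $1$, and so $\|S_{i+1}\|_F^2\le\|S_i\|_F^2+3$. The average of the $m$ measures thus has $\|\Sigma(v)\|\le\sqrt{3/m}$. Finally, move every point by Lemma 6. q.e.d.

We can now prove the main result.

**THEOREM 2.** *Let $P\le n$, and fix $b$ and $I$. With probability at least $1-e^{-10n}$, every $|x|\le1$ with violation $\epsilon\le\epsilon_0/2$ is within*

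$$C\big(\epsilon^{1/3}+n^{-1/15000}\big)$$

*of an exactly feasible point of GP.*

*Proof.* By adding inequalities with $b_p=+\infty$ we may take $P=n$. We work on the event of Lemma 1.

*Reduction to fixed starting points.* Given $x$, put $y_p=b_p$ for $p\notin I$. For $p\in I$, let $y_p$ be the largest multiple of $n^{-2}$ not exceeding $\min\{b_p,f_p(x)\}$. Any solution of $f=y$ is feasible, and $|f(x)-y|\le\epsilon+n^{-3/2}$.

Apply Lemma 2 with $d_0=d_*$, and round the result to a fixed net of mesh $1/n$. We obtain a point $z$ with $|z|\le1.5$, $|z-x|\le C(\epsilon^{1/3}+n^{-1/2})$ and

$$|f(z)-y|\le n^{-2/3}.\tag{5}$$

There are only $n^{Cn}$ possible pairs $(z,y)$. It therefore suffices to fix one pair and prove that, w.o.p., if $f'$ is typical and (5) holds, then $f=y$ has a solution within $Cn^{-1/15000}$ of $z$. Condition on $f'$ and take $\mu$ from Lemma 7. The last $k$ constraints are still independent Gaussians.

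*Splitting $\mu$ into pieces.* Put $S=\lceil n^{0.72}\rceil$ and $t=n^{-0.278}$. Start with $W=\operatorname{span}\{z\}$, and write $v^\perp=\Pi_{W^\perp}v$. Suppose some subspace $V$ of dimension at most $S$ has $|\Pi_Vv^\perp|^2>t$ on a set of measure at least $e^{-S}$. Then restrict to that set and add $V$ to $W$. Each such step lowers $|v^\perp|^2$ by at least $t$, so the process stops within $1/t$ steps.

Remove the set obtained, and repeat on the remainder until at least half of $\mu$ is covered. Each piece has measure at least $\exp(-2n^{0.998})$, and has its own $W$, of dimension at most $2n^{0.998}$. On a piece, with normalized measure $\nu$, put $\psi_x=v^\perp v^{\perp T}$. Since $z\in W$, this is the projection of $\phi(x)$ on the space $\mathcal S$ of symmetric matrices on $W^\perp$. We claim that

$$\|\Sigma_{\nu'}(\psi)\|\le10t^2=\Lambda_0/2\quad\text{for every probability measure }\nu'\le e^{S/4}\nu.\tag{6}$$

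To see this, let $\nu''\le e^{S/2}\nu$. The top $S$ eigenvalues of $\mathbb E_{\nu''}\psi_x$ sum to at most $2t$, and its trace is at most $1$. Its squared Frobenius norm is thus at most $4t^2+2t/S\le9t^2$. It follows that $\nu\{M\cdot\psi_x>3t\}<e^{-S/2}$ for each matrix $M$ of unit Frobenius norm, since otherwise the restriction to this set would violate that bound. Applying this to $\pm M$ gives (6).

Every $\nu'$ as in (6) also satisfies (3) and (4), by Lemma 7(c). For (3), enlarge $U$ by the complement of $\mathcal S$ in the symmetric matrices, which has dimension at most $n\dim W$. For (4), let $U$ be the symmetric matrices on $V+\operatorname{span}\{z\}$. Below we move points by less than $n^{-10}$ in total. After these moves (3) and (4) remain true, and (6) holds with $\Lambda_0$.

*Choosing a piece.* For the last $k$ equations write $h_p=\sqrt{2n}(f_p-y_p)$ and

$$G_p=\gamma G_p^0+n^{-3}G_p^1,\qquad\gamma=(1-n^{-6})^{1/2},$$

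with independent standard parts. W.o.p. all these vectors have norm at most $2n$. Define $\beta$ by

$$h_p(x)=\beta_p(x)+\gamma G_p^0\cdot\psi_x+n^{-3}G_p^1\cdot\phi(x).$$

On a given piece, $\beta$ depends only on the components of $G^0$ orthogonal to $\mathcal S$. We have $\beta_p(x)=\beta_p(z)+\gamma G_p^0\cdot\chi_x$, where $\chi_x=\phi(x)-\phi(z)-\psi_x$. Also (5) gives $|\beta(z)|\le1$.

Since $(v^TMv)^2\le|Mv|^2$, Lemma 7(b) and (6) show that $\Sigma(\chi)$, taken over the union of the pieces, has norm at most $Cn^{-0.35}$. Its trace is at most $C$. By (2), w.o.p. the average of $|\beta(x)-\beta(z)|^2$ is at most $Ck$. So under (5), some piece has $\mathbb E_\nu|\beta|^2\le Ck$.

There are at most $e^n$ pieces. We may therefore fix one, condition on the components of $G^0$ orthogonal to its $\mathcal S$, and assume this inequality. A uniformly random rotation of $\mathbb R^k$ makes all coordinates of a given vector of norm $C\sqrt k$ smaller than $\log n$, with probability tending to one. Hence some rotation of the $k$ equations gives $\|\beta(x)\|_\infty\le\log n$ on a set of $\nu$-measure at least $1/4$. Apply it, and let $\nu_0$ be the restriction of $\nu$ to that set. The vectors $\Pi_{\mathcal S}G_p^0$ and $G_p^1$ remain independent standard Gaussians.

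*Imposing the equations.* We proceed in rounds $i=1,\dots,R$. Put

$$k_i=8^{R-i}-1,\qquad j_i=k_{i-1}-k_i=7(k_i+1),\qquad L_i=4^in^{0.01}.$$

Then $5L_i\le n^{0.48}$, $j_iL_i\ge n^{0.47}$ and $\sum_i6j_iL_i\le S/4$.

After round $i$ we will have a measure $\nu_i$ on exact solutions of all but the last $k_i$ equations. At these points, the Jacobian of the solved equations will have least singular value at least $e^{-2L_i}$. The measure will be independent of the unrevealed parts of the last $k_i$ equations. It will arise from $\nu_{i-1}$ by restricting to a set of measure at least $e^{-6j_iL_i}$, and moving points by at most $e^{-3L_i}$. The measure $\nu_0$ has the required properties, and the bound on $\sum j_iL_i$ keeps (3), (4) and (6) in force.

In round $i$, write $j=j_i$, $L=L_i$ and $w=e^{-5L}$. Treat the next $j$ equations one at a time. For each, condition on $G_p^1$, apply Lemma 4 to $h_p/\gamma$, and restrict to $\{|h_p|\le w\}$. By (2), the quantities $B^2$ sum to at most $2j+80n^{0.445}$. So w.o.p. the set where all $j$ residuals are at most $w$ has $\nu_{i-1}$-measure at least

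$$w^{1.01j}\exp\big(-n^{0.002}(3j+80n^{0.445})\big)\ge e^{-5.06jL}.$$

Now apply Lemma 5 to $\nu_{i-1}$, conditioning instead on the vectors $G_p^0$. Take $\zeta=e^{-L}$, and let $T_x$ be the kernel of the Jacobian of the equations already solved, which has dimension $j+k_i$. Since $(k_i+1)/2=j/14$, w.o.p. the degenerate points have measure at most

$$\exp(-n^{0.8})+\exp\big(-(5+\tfrac1{14}-o(1))jL\big)\le e^{-5.07jL}.$$

A set of measure at least $e^{-6jL}$ therefore consists of nondegenerate near-solutions.

At such a point let $D_1$ and $D_2$ be the Jacobians of the old and new equations. Then

$$|\lambda_1^TD_1+\lambda_2^TD_2|\ge\max\{e^{-L}|\lambda_2|,\ e^{-L/2}|\lambda_1|-n^C|\lambda_2|\}.$$

So the combined Jacobian has least singular value at least $n^{-C}e^{-3L/2}$. The residual is at most $\sqrt n\,e^{-5L}$, and the second derivative is at most $n^C$. The contraction mapping principle, applied with the pseudoinverse of this Jacobian, gives an exact solution within $e^{-3L}$. The least singular value there is still at least $e^{-2L}$. Moving each point to this solution defines $\nu_i$.

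Since $k_R=0$, the measure $\nu_R$ is carried by exact solutions of $f=y$. By Lemma 7(a) they lie within $Cn^{-1/15000}$ of $z$. q.e.d.

**REMARK.** The range $P\le n$ cannot be extended. Take $n+1$ equations and a fixed $b$ with $|b|=1/n$. The origin has violation $1/n$, but almost surely there is no feasible point.

The theorem also gives a repair result on a compact domain.

**COROLLARY 1.** *Consider $P\le n-1$ Gaussian constraints, each of a fixed type $\frac12x^TQ^px\le0$ or $\frac12x^TQ^px=0$, together with $|x|=1$. With probability at least $1-e^{-n}$, every unit vector with violation $\epsilon\le\epsilon_0/4$ is within $C(\epsilon^{1/3}+n^{-1/15000})$ of a feasible unit vector.*

*Proof.* Take a $1/2$-net of the sphere with at most $5^n$ points. For each net point $e$, restrict the constraints to $e+e^\perp$. After multiplication by $\sqrt{n/(n-1)}$, this is an instance of GP in $n-1$ variables, with a right-hand side independent of the other coefficients. Apply Theorem 2 to all these instances. Radial projection to and from the chart of a nearest net point completes the proof. q.e.d.

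## 7. Concluding Remarks

We have shown that, for at most $n$ Gaussian quadratic constraints with fixed right-hand sides, with high probability near feasibility in the unit ball implies nearness to the feasible set. Because the statement covers all points at once, it applies to the output of any relaxation or branch and bound method that lies in that ball.

Several questions remain. For $n-C\sqrt{n\log n}<P\le n$ our proof does not give a polynomial-time repair. The exponent of the additive term in Theorem 2 is very small, and we expect the right order to be about $n^{-1/4}$. Finally, the results do not cover bounds on individual variables or non-Gaussian data, both of which occur in the test problems of [3].
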